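\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\def\bbR{\mathbb R}
\def\bbE{\mathbb E}
\def\one{\mathbf 1}
\def\mA{\mathcal A}
\def\mB{\mathcal B}
\def\mL{\mathcal L}
\def\mW{\mathcal W}
\def\hw{\hat w}
\def\hr{\hat\rho}

\begin{document}
\begin{frontmatter}
\title{A Volatility-Weighting Law for Markowitz Portfolios with Adaptive Expected Return Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markowitz portfolio with adaptive expected return level optimizes its return level together with its $\ell^1$-regularized weights, in order to follow a changing market. We ask what this level estimates when means and volatilities do change within the estimation window. The answer is a weighted mean of the portfolio's expected returns that discounts the turbulent periods. A period with volatility $\sigma_t$ has weight proportional to $1/(1+c\sigma_t^2)$, where $c$ is determined by the number of assets held. An active bound on the level adds one explicit term. We prove this law for conditionally Gaussian returns and portfolios of bounded risk. Its error bound does not depend on the number of available assets or on the regularization parameter, and its rate is optimal up to a logarithm. We also prove exact finite-sample bounds. If the market's expected return falls as its volatility rises, then the unrestricted level is biased upward, and its expectation lies between the plain mean and the inverse-variance weighted mean. Both bounds are sharp. An explicit correction of the level follows from the law.
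\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Mean-variance portfolio optimization \cite{Mark} minimizes risk at a prescribed level of expected return. Lin, He and Lai \cite{LHL} let the data choose this level. Their Markowitz Portfolio with Adaptive Expected Return Level (MPAERL) is
\begin{equation}\label{eq:model}
\begin{split}
&(\hw,\hr)\in\argmin_{w\in\bbR^N,\ \rho\in\bbR}\left\{\frac1T\|Rw-\rho\one\|^2+\tau\|w\|_1\right\},\\
&\text{s.t. }\hat\mu^\top w=\rho,\quad \one^\top w=1,\quad \rho_1\le\rho\le\rho_2.
\end{split}
\end{equation}
Here $R\in\bbR^{T\times N}$ holds the returns of $N$ assets in $T$ periods, $\one$ is a vector of ones, $\hat\mu=R^\top\one/T$, and $\|\cdot\|$ is the Euclidean norm.

The purpose of the variable $\rho$ is to follow a market that changes over time. In such a market, a portfolio has a different expected return in each period of the window. Which combination of these returns does $\hr$ report? Since $\hr$ is a plain sample mean, one may expect equal weights, at least when neither bound is active and nothing in the model rewards a high return.

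This expectation is wrong. The optimizer reduces the sample variance partly by using noise to cancel deviations from the level, and more noise is available for this in turbulent periods. Those periods are pulled toward the level, while the calm periods determine it. Our contributions are the following.
\begin{itemize}
\item[1)] When turbulent periods have lower expected returns, we prove that the unrestricted level is biased upward for all $N,T\ge2$, all $\tau>0$ and all nonsingular covariance matrices. We give sharp bounds on its expectation (Theorem \ref{thm:finite}).
\item[2)] For the full model \eqref{eq:model}, we prove a quantitative form of
\begin{equation}\label{eq:law}
\hr\approx\frac1{T-k+1}\left(\sum_{t=1}^T\frac{\mu_t^\top\hw}{1+c\sigma_t^2}+\frac{\lambda(k-1)}2\right)
\end{equation}
(Theorem \ref{thm:law}). Here $\mu_t$ and $\sigma_t$ are the mean vector and the volatility of period $t$, $k$ is the number of assets held, $\lambda$ is the multiplier of the bounds, and $c$ makes the weights sum to one. The error bound is independent of $N$ and $\tau$, and no strong convexity is needed.
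\item[3)] We derive a corrected level that estimates the portfolio's average expected return over the window, using only the solution of \eqref{eq:model} and the relative volatilities.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets up the market model. Section \ref{sec:finite} proves the finite-sample bounds, and Section \ref{sec:law} proves \eqref{eq:law}. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} concludes. Four technical propositions are proved in the appendices.

\section{Related Works}\label{sec:related}

Brodie et al.\ \cite{Brodie} introduce the case $\rho_1=\rho_2$ of \eqref{eq:model}. Lin et al.\ \cite{LHL} replace the fixed level by an interval, solve the model by a Krasnoselskii-Mann proximity algorithm, and evaluate it by backtests. They do not study the statistical meaning of $\hr$.

Kan and Smith \cite{KS} derive the distribution of the sample frontier for independent and identically distributed (i.i.d.) Gaussian returns, with $\tau=0$ and $N<T$. For such returns the sample mean is independent of the sample covariance. The unrestricted level is then unbiased for the expected return of the selected portfolio.

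El Karoui \cite{EK} gives the closest earlier result. He allows unequal volatilities, with a constant mean vector, $\tau=0$ and $N/T\to\kappa<1$. He quantifies the overestimation of a fixed target return. His limits depend on the root $\mathfrak s$ of
\begin{equation}\label{eq:EK}
\int\frac{d\nu(v)}{1+\kappa\mathfrak s v}=1-\kappa,
\end{equation}
where $\nu$ is the limiting distribution of the $\sigma_t^2$. Our equation for $c$ is the analogue of \eqref{eq:EK} with $k$ in place of $N$, and the last term of \eqref{eq:law} extends the target bias to $\ell^1$-regularized portfolios. The weights in the first term of \eqref{eq:law} are invisible when the mean is constant. More recently, Fonseca \cite{Fon} studies the effect of stochastic volatility on the risk of minimum-variance portfolios.

Bellec \cite{Bobs} and Bellec and Shen \cite{BS} describe regularized regression through observed degrees of freedom instead of unknown fixed-point parameters. We take this idea from them. The results of \cite{Bobs} assume i.i.d.\ Gaussian rows, proportional dimensions, and either a strongly convex penalty or no penalty. Celentano et al.\ \cite{CMW} and Bellec \cite{Blasso} treat the Lasso with i.i.d.\ Gaussian rows. Atanasov et al.\ \cite{AZP} and Moniri and Hassani \cite{MH} allow a general covariance across rows, for ridge regression in proportional dimensions. These results do not cover \eqref{eq:model} with changing means and volatilities. We know of no earlier version of Theorem \ref{thm:finite}, even for $\tau=0$.

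Our proofs also use several known devices: a sign-reversal argument of the type used by Kakwani \cite{Kak}, the eigenvectors of a constrained diagonal matrix \cite{Golub}, the degrees of freedom of the Lasso \cite{TT,Dossal}, and the second-order Stein formula \cite{BZ}. The dependence on $N$ is removed by a comparison argument for two Gaussian rows (Lemma \ref{lem:tworows}).

\section{Market Model}\label{sec:model}

Let $N,T\ge2$ and $\tau>0$. We assume throughout that
\begin{equation}\label{eq:market}
R=M+DE,\qquad D=\operatorname{diag}(\sigma_1,\ldots,\sigma_T),\quad\sigma_t>0.
\end{equation}
The rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite. The matrices $M$ and $D$ are deterministic, and $\mu_t^\top$ is the $t$-th row of $M$. Random means, factors and volatilities that are independent of $E$ are covered by conditioning. Define
$$
\sigma:=D\one,\qquad P:=I-\tfrac1T\one\one^\top,\qquad \mW:=\{w\in\bbR^N:\one^\top w=1\}.
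$$
Model \eqref{eq:model} minimizes
$$
F(w):=\tfrac1T\|PRw\|^2+\tau\|w\|_1
$$
over the $w\in\mW$ with $\rho_1\le\hat\mu^\top w\le\rho_2$. We allow $\rho_1=\rho_2$, $\rho_1=-\infty$ and $\rho_2=+\infty$. Almost surely the model is feasible, and all solutions have the same residual
$$
e:=PR\hw=R\hw-\hr\one .
$$
We let $\hw$ be a measurably chosen solution with the fewest nonzero entries, and we denote their number by $k$.

Since the constraints are polyhedral, there is a multiplier $\lambda$ such that $\hw$ minimizes $F(w)-\lambda\hat\mu^\top w$ on $\mW$. It is zero if $\rho_1<\hr<\rho_2$, and nonnegative if only the lower bound is attained. Comparing the gradients of the smooth terms at $\hw$ shows that
\begin{equation}\label{eq:track}
\hw\in\argmin_{w\in\mW}\left\{\tfrac12\|Rw-b\one\|^2+\tfrac{T\tau}2\|w\|_1\right\},\qquad b:=\hr+\tfrac\lambda2 .
\end{equation}

We call the case $\rho_1=-\infty$, $\rho_2=+\infty$ the \emph{free model}, and write $(w^\circ,\rho^\circ)$ for its solution. The function $F$ depends on the data only through $PR$, so we choose $w^\circ$ as a function of $PR$. The free level determines the adaptive level as follows.

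\begin{proposition}\label{prop:clip}
The projection of $\rho^\circ$ onto $[\rho_1,\rho_2]$ is an optimal level of \eqref{eq:model}. Almost surely, it is the only optimal level unless some long-only portfolio has zero sample variance.
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:clip}.
\end{proof}

\section{Finite-Sample Bounds for the Adaptive Level}\label{sec:finite}

In this section, the market shifts all expected returns by a common amount, which does not increase with volatility:
\begin{equation}\label{eq:order}
\mu_t=\mu+m_t\one,\qquad \sigma_s<\sigma_t\ \Longrightarrow\ m_s\ge m_t .
\end{equation}
Define the inverse-variance weights and two means of $m$ by
$$
q_t:=\frac{\sigma_t^{-2}}{\sum_s\sigma_s^{-2}},\qquad \bar m:=\frac1T\sum_t m_t,\qquad m^*:=\sum_t q_tm_t .
$$
The average expected return of a portfolio $w\in\mW$ over the window is $\mu^\top w+\bar m$. To compare it with $\rho^\circ$, we need two lemmas. The first is the standard firm nonexpansiveness of residuals.

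\begin{lemma}\label{lem:firm}
Let $X$ be a matrix, and let $h$ be continuous, convex and coercive on a nonempty closed convex set. Put $e(y):=y+Xw$, where $w$ minimizes $\|y+Xw\|^2+h(w)$ on that set. Then $e(y)$ is well defined, and
$$
\|e(y)-e(y')\|^2\le\langle e(y)-e(y'),y-y'\rangle .
$$
\end{lemma}
\begin{proof}
Let $w,w'$ be minimizers for $y,y'$, with residuals $e,e'$. Adding their first-order optimality inequalities gives $\langle e-e',X(w-w')\rangle\le0$. Substitute $X(w-w')=(e-e')-(y-y')$.
\end{proof}

\begin{lemma}\label{lem:sign}
Assume \eqref{eq:order}. Every eigenvector $v\perp\one$ of $PD^2P$ satisfies $(v^\top m)(v^\top q)\ge0$.
\end{lemma}
\begin{proof}
Let $\ell$ be the eigenvalue. Then $(\sigma_t^2-\ell)v_t=\alpha$ for some $\alpha$ independent of $t$. If $\alpha=0$, then $q$ is constant on the support of $v$, and $v^\top q=0$.

Otherwise we may assume $\alpha>0$. Then $v_t<0$ when $\sigma_t^2<\ell$, and $v_t>0$ for all other $t$. By \eqref{eq:order}, there is a number $m_0$ with $m_t\ge m_0$ on the first set and $m_t\le m_0$ on the second. Hence $v^\top m=\sum_tv_t(m_t-m_0)\le0$. The same argument gives $v^\top q\le0$.
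\end{proof}

\begin{theorem}\label{thm:finite}
Assume \eqref{eq:order}. Then
\begin{equation}\label{eq:sandwich}
\bar m\le\bbE[\rho^\circ-\mu^\top w^\circ]\le m^* .
\end{equation}
Moreover, the following hold:
\begin{itemize}
\item[$(i)$] The first inequality is strict unless $m$ or $\sigma$ is constant.
\item[$(ii)$] Both bounds are sharp. If $N\ge T$, the expectation tends to $m^*$ as $\tau\downarrow0$. If $\Sigma=\one\one^\top+\varepsilon I$ and $\tau$ is fixed, it tends to $\bar m$ as $\varepsilon\downarrow0$.
\item[$(iii)$] The first inequality in \eqref{eq:sandwich} remains true if $w^\circ$ is a global minimizer of $F$ on any fixed nonempty closed subset of $\mW$. This includes cardinality and bounding constraints.
\end{itemize}
\end{theorem}
\begin{proof}
All expectations below exist, since $\tau\|w^\circ\|_1\le F(w)$ for any fixed feasible $w$. We have
$$
\rho^\circ\one+e=(\mu^\top w^\circ)\one+m+DEw^\circ .
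$$
Since $PD^2q=0$, the centered Gaussian row $q^\top DE$ is independent of $PDE$, and hence of $w^\circ$. Multiplying by $q^\top$ and taking expectations gives
\begin{equation}\label{eq:gls}
\bbE[\rho^\circ-\mu^\top w^\circ]=m^*-q^\top\bbE e .
\end{equation}
Let $v_1,\ldots,v_{T-1}$ be an orthonormal eigenbasis of $PD^2P$ in $\one^\perp$. Put $\alpha_j:=v_j^\top m$, $\beta_j:=v_j^\top q$ and $y_j:=E^\top Dv_j$. The $y_j$ are independent, centered, nondegenerate Gaussian vectors. On $\mW$,
$$
TF(w)=\sum_j(\alpha_j+y_j^\top w)^2+T\tau\|w\|_1 .
$$

Fix $j$ and condition on the other $y_l$. Let $\phi(\alpha,y_j)$ be the $j$-th residual $\alpha+y_j^\top w$ at a minimizer when $\alpha_j$ is replaced by $\alpha$. By Lemma \ref{lem:firm}, the difference $\phi(\alpha_j,y_j)-\phi(0,y_j)$ lies between $0$ and $\alpha_j$. The function $\phi(0,\cdot)$ is odd, so it has mean zero. Consequently $\bbE[v_j^\top e]=(1-s_j)\alpha_j$ for some $s_j\in[0,1]$. Since $m^*=\bar m+\sum_j\alpha_j\beta_j$, equation \eqref{eq:gls} becomes
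\begin{equation}\label{eq:spectral}
\bbE[\rho^\circ-\mu^\top w^\circ]=\bar m+\sum_js_j\alpha_j\beta_j .
\end{equation}
Lemma \ref{lem:sign} gives $\alpha_j\beta_j\ge0$ for every $j$, and \eqref{eq:sandwich} follows.

For item $(i)$, note that $m^*-\bar m=\frac1{2T}\sum_{s,t}(q_s-q_t)(m_s-m_t)>0$ unless $m$ or $\sigma$ is constant. It therefore suffices to show that $s_j>0$ when $\alpha_j\ne0$. If $s_j=0$, then $\phi(\alpha_j,y_j)-\phi(0,y_j)=\alpha_j$ almost surely. The residual is continuous in the data, since it is unique and the minimizers are locally bounded. So this equality holds for all $y_1,\ldots,y_{T-1}$.

Choose these vectors so that the first two columns of $PR$ are $\alpha_jv_j$ and $-\alpha_jv_j$. The portfolio $(\frac12,\frac12,0,\ldots,0)$ attains the least possible value $F=\tau$, so $\phi(\alpha_j,y_j)=0$. Replacing $\alpha_j$ by $0$ makes the first column zero, so $\phi(0,y_j)=0$ as well. This is a contradiction.

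For item $(ii)$, let $N\ge T$. Almost surely some $w\in\mW$ has $PRw=0$, so $\|e\|^2\le T\tau\|w\|_1\to0$. Also $\|e\|$ is at most the norm of the first column of $PR$, because $\|w^\circ\|_1\ge1$. Dominated convergence in \eqref{eq:gls} gives the first limit. For the second, write $E=\xi\one^\top+\sqrt\varepsilon Z$ with $\xi$ and $Z$ independent and standard Gaussian. The expectation minus $\bar m$ equals $\sqrt\varepsilon\,\bbE[\sigma^\top Zw^\circ]/T$, and $\bbE\|w^\circ\|_1^2$ stays bounded.

For item $(iii)$, equation \eqref{eq:gls} still holds. Let $w$ and $w'$ be the selected minimizers for $y_j$ and $-y_j$. Adding their two optimality inequalities gives $\alpha_jy_j^\top(w-w')\le0$. By symmetry, $\alpha_j\bbE[y_j^\top w]\le0$.

If $\alpha_j=0$, we also need $\bbE[y_j^\top w]=0$. The minimum of $TF$ is locally Lipschitz in $y_j$. Where it is differentiable, its gradient equals $2(y_j^\top w)w$ for every minimizer $w$. Since $\one^\top w=1$, the number $y_j^\top w$ is almost surely unique, and therefore odd in $y_j$. Thus \eqref{eq:spectral} holds with all $s_j\ge0$.
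\end{proof}

Theorem \ref{thm:finite} also describes forecasts. Let $(m_t,\sigma_t)$ be a bounded stationary sequence that is independent of the noise and satisfies \eqref{eq:order}. The return of $w^\circ$ in period $T+1$ has expectation $\bbE[\mu^\top w^\circ+\bar m]$, which is at most $\bbE\rho^\circ$. No large-sample approximation is involved, so this applies to short windows such as $T=18$ in \cite{LHL}.

\section{Volatility-Weighting Law}\label{sec:law}

We now identify the level itself, for arbitrary bounds and without assuming \eqref{eq:order}. Fix $K\ge1$ and suppose that
\begin{equation}\label{eq:A}
K^{-1}\le\sigma_t\le K,\qquad \min_{w\in\mW}w^\top\Sigma w\ge K^{-2},\qquad \operatorname{rank}M\le r .
\end{equation}
The second condition says that some risk cannot be diversified away. The third says that the means are driven by at most $r$ factors. We work on the event
$$
\mB:=\left\{k\le T,\ \ \hw^\top\Sigma\hw\le K^2,\ \ \|M\hw\|^2\le K^2T,\ \ \|R\hw\|^2\le K^2T,\ \ |\lambda|\le K\right\}.
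$$
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $K$. On $\mB$, define $n$, $c\ge0$ and the probability vector $\pi$ by
\begin{equation}\label{eq:weights}
n:=T-k+1,\qquad \sum_{t=1}^T\frac1{1+c\sigma_t^2}=n,\qquad \pi_t:=\frac1{n(1+c\sigma_t^2)} .
\end{equation}

Put $\delta:=1/K$. By \eqref{eq:A}, the matrix $\Sigma_0:=\Sigma-\delta^2\one\one^\top$ is positive semidefinite. We may therefore write $E=\delta\xi\one^\top+Z$, where $\xi\sim\mathcal N(0,I_T)$ is independent of $Z$, and $Z$ has independent $\mathcal N(0,\Sigma_0)$ rows. Let
$$
f:=M\hw,\qquad x:=Z\hw,\qquad \psi:=D\left(e-\tfrac\lambda2\one\right).
$$
Then
\begin{equation}\label{eq:basic}
e_t=f_t-\hr+\sigma_t(\delta\xi_t+x_t).
\end{equation}
On $\mB_0:=\mB\cap\{\|\xi\|^2\le4T\}$ we have $|\hr|\le K$, and $e,f,x,\psi$ all have norm $O(\sqrt T)$. The event $\mB\setminus\mB_0$ has probability $O(1/T)$.

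The proof rests on two propositions. The first says that $x$ and $\psi$ look parallel when tested against vectors independent of $Z$. The second relates the residual to the number of assets held.

\begin{proposition}\label{prop:det}
Assume \eqref{eq:A}, and let $a\in\bbR^T$ be a measurable function of $\xi$. Outside an event of probability $O(T^{-2})$, on $\mB_0$,
$$
\left|(a^\top x)(\xi^\top\psi)-(\xi^\top x)(a^\top\psi)\right|\le C\|a\|\,T\sqrt{\log T}.
$$
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:det}.
\end{proof}

\begin{proposition}\label{prop:stein}
Assume \eqref{eq:A}. There is a random variable $Q\ge K^{-2}(T-k)$ with the following property. For every $u\ge1$, outside an event of probability $O(u^{-2})$, on $\mB$,
$$
\xi^\top D^{-1}e=\delta(T-k)+O(u\sqrt T),\qquad \xi^\top De=\delta Q+O(u\sqrt T).
$$
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:stein}.
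\end{proof}

\begin{theorem}\label{thm:law}
Assume \eqref{eq:A}. Let $u\ge1$ and $\eta:=u\sqrt{T(r+\log T)}$. Outside an event of probability at most $C(u^{-2}+T^{-1})$, the following hold on $\mB$:
\begin{itemize}
\item[$(i)$] The level of model \eqref{eq:model} satisfies
$$
\left|\hr-\sum_t\pi_t\,\mu_t^\top\hw-\frac{\lambda(k-1)}{2n}\right|\le\frac{C\eta}{n}.
$$
\item[$(ii)$] In the free model, uniformly in $k\le T$,
$$
\left|\rho^\circ-\sum_t\pi_t\,\mu_t^\top w^\circ\right|\le Cu\sqrt{\frac{r+\log T}{T}}.
$$
\item[$(iii)$] The corrected level $\tilde\rho:=\hr+\frac cT\sum_t\sigma_t^2\left(e_t-\frac\lambda2\right)$ satisfies
$$
\left|\tilde\rho-\frac1T\sum_t\mu_t^\top\hw\right|\le\frac{C\eta}{n}.
$$
\end{itemize}
\end{theorem}
\begin{proof}
For $\theta\in[0,1]$ and $a\in\bbR^T$, define
$$
\omega_t(\theta):=\frac1{1-\theta+\theta\sigma_t^2},\qquad \Delta_\theta(a):=(1-\theta)a^\top x+\theta a^\top\psi .
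$$
The functions $\omega_t$, $1/\omega_t$ and $\omega_t'$ are $O(1)$. Let $\mA$ consist of the vectors $(\omega_t\xi_t)_t$, $(\omega_t\sigma_t)_t$ and $(\omega_t/\sigma_t)_t$, for all $\theta\in[0,1]$. On $\mB_0$, both $a^\top x$ and $a^\top\psi$ are $O(T)$ for $a\in\mA$.

We first fix the exceptional event. Apply Proposition \ref{prop:det} to the members of $\mA$ with $\theta\in\{0,1/T,\ldots,1\}$. Changing $\theta$ by at most $1/T$ changes $a$ by $O(T^{-1/2})$ in norm, and the determinant by $O(T)$. Hence, outside an event of probability $O(1/T)$,
\begin{equation}\label{eq:det}
(a^\top x)(\xi^\top\psi)-(\xi^\top x)(a^\top\psi)=O(T\eta)\qquad\text{for all }a\in\mA .
\end{equation}
Outside a further event of probability $O(u^{-2})$, the conclusions of Proposition \ref{prop:stein} hold and, uniformly in $\theta$,
\begin{equation}\label{eq:noise}
\Big|\sum_t\omega_t\sigma_t\xi_t\Big|+\Big|\sum_t\omega_t(\xi_t^2-1)\Big|+\Big|\sum_t\frac{\omega_t\xi_t}{\sigma_t}(f_t-\hr)\Big|=O(\eta).
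\end{equation}
To see \eqref{eq:noise}, use $\sup_\theta\|Y(\theta)\|\le\|Y(0)\|+\int_0^1\|Y'(\theta)\|d\theta$. The suprema of the first two terms have $L^2$ norm $O(\sqrt T)$. In the third, $f-\hr\one$ has norm $O(\sqrt T)$ and lies in a fixed space of dimension at most $r+1$. The projection of $(\omega_t\xi_t/\sigma_t)_t$ onto that space has a supremum of $L^2$ norm $O(\sqrt{r+1})$. Markov's inequality gives \eqref{eq:noise}.

We next determine the ratio between $x$ and $\psi$. By \eqref{eq:basic} and \eqref{eq:noise},
\begin{equation}\label{eq:tested}
\begin{split}
\sum_t\omega_t\xi_tx_t&=\sum_t\omega_t\xi_te_t/\sigma_t-\delta\sum_t\omega_t+O(\eta),\\
\sum_t\omega_t\xi_t\psi_t&=\sum_t\omega_t\xi_t\sigma_te_t+O(\eta).
\end{split}
\end{equation}
At $\theta=0$, Proposition \ref{prop:stein} turns these into $\xi^\top x=-\delta k+O(\eta)$ and $\xi^\top\psi=\delta Q+O(\eta)$. Insert them into \eqref{eq:det} and divide by $\delta(k+Q)\ge K^{-3}T$. With $\theta_*:=k/(k+Q)$, we obtain
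\begin{equation}\label{eq:star}
\Delta_{\theta_*}(a)=O(\eta)\qquad\text{for all }a\in\mA .
\end{equation}

Let $\Gamma(\theta):=(1-\theta)\sum_t\omega_t(\theta)$. Combining the two lines of \eqref{eq:tested} gives
$$
\Delta_\theta\big((\omega_t(\theta)\xi_t)_t\big)=\xi^\top D^{-1}e-\delta\Gamma(\theta)+O(\eta).
$$
Thus $\Gamma(\theta_*)=T-k+O(\eta)$. By \eqref{eq:weights}, $\hat\theta:=c/(1+c)$ satisfies $\Gamma(\hat\theta)=T-k+1$. Since $\Gamma'=-\sum_t\sigma_t^2\omega_t^2\le-T/C$, we get $|\hat\theta-\theta_*|=O(\eta/T)$. So \eqref{eq:star} implies
\begin{equation}\label{eq:hat}
\Delta_{\hat\theta}(a)=O(\eta)\qquad\text{for all }a\in\mA .
\end{equation}

We now prove the three items, with $\theta=\hat\theta$ from here on. Then $\pi_t=\omega_t/\sum_s\omega_s$. By \eqref{eq:basic} and \eqref{eq:noise},
\begin{equation}\label{eq:S}
S:=\sum_t\omega_t(\sigma_tx_t-e_t)=\Big(\sum_t\omega_t\Big)(\hr-\pi^\top f)+O(\eta).
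\end{equation}
The identities $\theta\sigma_t^2\omega_t=1-(1-\theta)\omega_t$ and $\sum_te_t=0$ give
$$
\Delta_\theta\big((\omega_t\sigma_t)_t\big)=(1-\theta)S-\tfrac\lambda2(k-1).
$$
Since $(1-\theta)\sum_t\omega_t=n$, item $(i)$ follows from \eqref{eq:hat} and \eqref{eq:S}.

In the free model $\lambda=0$, and the same identities give
$$
\Delta_\theta\big((\omega_t\sigma_t)_t\big)-\Delta_\theta\big((\omega_t/\sigma_t)_t\big)=S-\one^\top D^{-1}Zw^\circ .
$$
The row $\one^\top D^{-1}Z$ is independent of $(\xi,PDZ)$, and hence of $w^\circ$. Given $w^\circ$ with $w^{\circ\top}\Sigma w^\circ\le K^2$, the last term is centered Gaussian with variance $O(T)$. After removing one more event of probability $O(u^{-2})$, we have $S=O(\eta)$. As $\sum_t\omega_t\ge T/C$, item $(ii)$ follows from \eqref{eq:S}.

Finally, $\sigma\in\mA$ and $1/(1-\theta)=O(T/n)$. So \eqref{eq:hat} gives $\sigma^\top x=-c\,\sigma^\top\psi+O(T\eta/n)$. Summing \eqref{eq:basic} gives $T\hr=\sum_tf_t+\sigma^\top x+O(\eta)$. These two equations prove item $(iii)$.
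\end{proof}

For bounded $r$, the rate in item $(ii)$ is optimal up to the factor $\sqrt{\log T}$. Indeed, if $\mu_t$ and $\sigma_t$ are constant, the error is conditionally Gaussian with variance at least $K^{-4}/T$. Items $(i)$ and $(iii)$ have the same rate when $k/T$ stays away from $1$. Both $\pi$ and $\tilde\rho$ are unchanged if all $\sigma_t$ are multiplied by a common factor.

The event $\mB$ involves the unknown matrices $\Sigma$ and $M$. When $N=O(T)$ and $k\le(1-\varepsilon)T$, these two conditions follow from the observable bound on $\|R\hw\|$ after enlarging $K$. This is the content of the next proposition; see \cite{Blasso} for a related result on the Lasso.

\begin{proposition}\label{prop:check}
Assume \eqref{eq:A}. Let $N\le KT$, $r+1\le\varepsilon T/2$ and $(1-\varepsilon)T\ge2$. With probability at least $1-2\exp(-T/2)$, every $w$ with at most $(1-\varepsilon)T$ nonzero entries satisfies
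$$
\sqrt{T\,w^\top\Sigma w}+\|(R-M)w\|\le C_{K,\varepsilon}\|PRw\| .
$$
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:check}.
\end{proof}

\section{A Two-Regime Example}\label{sec:example}

Let $\mu_t=m_t\one$ and $\Sigma=0.04^2(I+\one\one^\top)$. Five sixths of the periods are calm, with $(m_t,\sigma_t)=(2\%,1)$. The rest are turbulent, with $(m_t,\sigma_t)=(-5\%,3)$. Every portfolio has the same average expected return $\bar m\approx0.83\%$. Table \ref{tab} evaluates \eqref{eq:weights} as $T\to\infty$. Its two end columns are the bounds of Theorem \ref{thm:finite}.

\begin{table}[h]
\centering
\caption{Limiting weights and weighted mean in the two-regime market.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$k/T$ & $0$ & $1/6$ & $1/3$ & $17/30$ & $1$\\
\hline
$c$ & $0$ & $1/9$ & $1/3$ & $1$ & $\infty$\\
Total weight of turbulent periods & $1/6$ & $1/10$ & $1/16$ & $1/26$ & $1/46$\\
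$\sum_t\pi_tm_t$ & $0.83\%$ & $1.30\%$ & $1.56\%$ & $1.73\%$ & $1.85\%$\\
\hline
\end{tabular}
\end{table}

Take $N=T/3$. As $\tau\downarrow0$, the portfolio $w^\circ$ tends to the sample minimum-variance portfolio, which almost surely holds all $N$ assets. We can thus choose $\tau=\tau_T>0$ so that $k=N$ with probability tending to one. With probability tending to one, the first column of $PR$ has norm $O(\sqrt T)$, and this norm bounds $\|PRw^\circ\|$. Proposition \ref{prop:check} then gives $\mB$ for a sufficiently large $K$. By Theorem \ref{thm:law}, $\rho^\circ\to1.5625\%$ in probability.

Now let $[\rho_1,\rho_2]=[1\%,10\%]$. Since $N<T$, almost surely no portfolio has zero sample variance. By Proposition \ref{prop:clip}, $\hr\to1.5625\%$ as well. Thus MPAERL reports a level well above its lower bound, although no portfolio in this market reaches that bound on average. The corrected level $\tilde\rho$ tends to $\bar m$.

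The weak regularization matters here. In general,
$$
\Big|\hr-\frac1T\sum_t\mu_t^\top\hw\Big|\le\frac1T\|\hw\|_1\|E^\top\sigma\|_\infty .
$$
For bounded gross exposure and bounded asset variances, the bias is therefore at most of order $\sqrt{\log N/T}$. It can be large when the window is short or the regularization is weak.

\section{Conclusion}\label{sec:conclusion}

The adaptive level of MPAERL weights the periods of its window by how calm they are, and the weighting becomes stronger as more assets are held. When turbulence comes with low returns, the free level is biased upward at every sample size, within the sharp bounds of Theorem \ref{thm:finite}. Theorem \ref{thm:law} identifies the weights, separates their effect from that of an active bound, and corrects both.

These results assume conditionally Gaussian noise and a common volatility path independent of that noise. The correction needs the relative volatilities, and the constants of Theorem \ref{thm:law} are not evaluated, so it gives no numerical guarantee for a particular short window. Volatility feedback, estimated volatilities and tests on market data remain to be studied.

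\section{Appendices}

\subsection{Proof of Proposition \ref{prop:clip}}\label{app:clip}

The function $\rho\mapsto\min\{F(w):w\in\mW,\ \hat\mu^\top w=\rho\}$ is convex and is minimized at $\rho^\circ$. This proves the first assertion. If $w^\circ$ is the only free solution, the function is strictly monotone on each side of $\rho^\circ$, and the optimal level is unique.

Suppose that there are two free solutions, and let $X:=PR$ have columns $X_i\in\one^\perp$. The optimality conditions give $\nu\in\bbR$ and $s\in[-1,1]^N$ such that
$$
\tfrac2TX^\top e+\tau s=\nu\one
$$
and $s\in\partial\|w\|_1$ for every solution $w$. The two solutions are supported on $\{i:|s_i|=1\}$ and have the same residual. Hence the columns indexed by this set are affinely dependent. Almost surely, any set of at most $T$ columns is affinely independent, so the set contains $T+1$ indices.

On these indices, $s_i\in\{-1,1\}$ is an affine function of $X_i$. For a nonconstant sign pattern this has probability zero: $T$ columns carrying both signs determine the function, and the remaining column must lie on a prescribed hyperplane. The function is therefore constant, which gives $e=0$. Then $s=\nu\one/\tau$, so all nonzero entries of $w^\circ$ have the same sign. Since they sum to one, $w^\circ$ is long-only and has zero sample variance. \qed

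\subsection{Proof of Proposition \ref{prop:det}}\label{app:det}

We begin with a lemma on two Gaussian rows. For a fixed vector $p$, the problem in it depends on only one combination of the rows, and the orthogonal combination is independent noise. The lemma makes this observation uniform in the parameters, at a cost independent of $N$.

\begin{lemma}\label{lem:tworows}
Let $B\ge2$, and let $G\in\bbR^{2\times N}$ have independent $\mathcal N(0,\Sigma_0)$ rows. Let $V\subset\{w:w^\top\Sigma_0w\le K^2\}$ be compact. Let $h:V\to\bbR$ and $g:V\to\bbR^3$ be continuous, with $\|g\|\le B$. The following holds with probability $1-O(B^{-4})$. Whenever $\|p\|\le B$, $\|\gamma\|\le B$, and $w$ is a minimizer of
$$
p^\top Gw+\gamma^\top g(w)+h(w)
$$
on $V$ that satisfies $\|Gw\|\le B$, we have $|\det(p,Gw)|\le CB\sqrt{\log B}$.
\end{lemma}
\begin{proof}
Let $J$ be the rotation of $\bbR^2$ by a right angle, so that $\det(p,Gw)=(Jp)^\top Gw$. Choose a $(1/B)$-net of the admissible pairs $(p,\gamma)$, consisting of $O(B^{10})$ admissible pairs $(p_0,\gamma_0)$ with $p_0\ne0$.

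For each such pair and each $s\in\{-1/B,1/B\}$, put $p_1:=p_0+sJp_0$. Let $w_1$ minimize
$$
p_1^\top Gw+\gamma_0^\top g(w)+h(w)\quad\text{on}\quad\{w\in V:|p_1^\top Gw|\le B\|p_1\|\},
$$
whenever this set is nonempty. We choose $w_1$ as a measurable function of $p_1^\top G$. The row $(Jp_1)^\top G$ is independent of $p_1^\top G$. A Gaussian tail bound and a union bound show that, with probability $1-O(B^{10}B^{-18})$, all these minimizers satisfy
$$
|(Jp_1)^\top Gw_1|\le6K\|p_1\|\sqrt{\log B}.
$$
On this event $\|Gw_1\|=O(B)$. Since $Jp_0=Jp_1+sp_0$, we also have
\begin{equation}\label{eq:net}
(Jp_0)^\top Gw_1=O(B\sqrt{\log B}).
\end{equation}

Take $p,\gamma,w$ as in the statement and a net point within distance $1/B$. Each of $w$ and $w_1$ is feasible for the problem solved by the other. Adding the two optimality inequalities cancels $h$ and gives
$$
s(Jp_0)^\top G(w_1-w)\le(p-p_0)^\top G(w_1-w)+(\gamma-\gamma_0)^\top\big(g(w_1)-g(w)\big)\le C .
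$$
Using both signs of $s$ and \eqref{eq:net}, we get $|(Jp_0)^\top Gw|\le CB\sqrt{\log B}$. Replacing $p_0$ by $p$ changes the left side by at most $1$.
\end{proof}

\noindent\textbf{\textit{Proof of Proposition \ref{prop:det}.}}
Condition on $\xi$. Choose $U\in\bbR^{T\times2}$ with orthonormal columns whose span contains $a$ and $\xi$. Condition also on $Z_\perp:=(I-UU^\top)Z$. The matrix $G:=U^\top Z$ still has independent $\mathcal N(0,\Sigma_0)$ rows. Decompose
$$
Mw+D(\delta\xi+Z_\perp w)=DUg_0(w)+y(w),\qquad (DU)^\top y(w)=0 .
$$
The maps $g_0$ and $y$ are affine and do not depend on $G$. For $w\in\mW$, put $z:=Gw+g_0(w)$. Then $Rw=DUz+y(w)$, and the objective in \eqref{eq:track} equals
$$
\tfrac12\|DUz-b\one\|^2-b\one^\top y(w)+h(w),\qquad h(w):=\tfrac12\|y(w)\|^2+\tfrac{T\tau}2\|w\|_1 .
$$
At $\hw$, the gradient of the first term with respect to $z$ is $p:=U^\top D(R\hw-b\one)=U^\top\psi$. By convexity, $\hw$ remains a minimizer when this term is replaced by its linearization. Hence $\hw$ minimizes $p^\top Gw+\gamma^\top g(w)+h(w)$ on $\mW$, where
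$$
g(w):=\big(g_0(w),\ \one^\top y(w)/\sqrt T\big),\qquad \gamma:=\big(p,\ -b\sqrt T\big).
$$

On $\mB_0$, the vectors $p$, $\gamma$ and $G\hw=U^\top x$ have norm $O(\sqrt T)$. So does $g(\hw)$, because $DUg_0(\hw)$ and $y(\hw)$ are orthogonal and sum to $R\hw-DUU^\top x$. Apply Lemma \ref{lem:tworows} with $B=C\sqrt T$ and
$$
V:=\{w\in\mW:w^\top\Sigma w\le K^2,\ \|g(w)\|\le B\}.
$$
The lemma is uniform in $(p,\gamma)$, so their dependence on $G$ is allowed. It gives $\det(U^\top x,U^\top\psi)=O(\sqrt{T\log T})$ outside an event of probability $O(T^{-2})$. The expression in the proposition equals $\det(U^\top a,U^\top\xi)\det(U^\top x,U^\top\psi)$, and the first factor has absolute value at most $2\|a\|\sqrt T$. \qed

\subsection{Proof of Proposition \ref{prop:stein}}\label{app:stein}

We use the second-order Stein formula \cite{BZ}.

\begin{lemma}\label{lem:stein}
If $\zeta$ is a standard Gaussian vector in a Euclidean space and $\Phi$ is a Lipschitz map of that space into itself, then
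$$
\bbE\big(\zeta^\top\Phi(\zeta)-\dv\Phi(\zeta)\big)^2=\bbE\|\Phi(\zeta)\|^2+\bbE\tr\big[(\nabla\Phi(\zeta))^2\big].
$$
\end{lemma}

\noindent\textbf{\textit{Proof of Proposition \ref{prop:stein}.}}
Let $\Pi$ be the orthogonal projector onto $\sigma^\perp$, and put $\zeta:=\Pi\xi$. Condition on $Z$ and $\sigma^\top\xi$. Then $\zeta$ is standard Gaussian in $\sigma^\perp$, while $\hat\mu$ and the feasible set are fixed. On $\mW$ we have $PRw=y+Xw$, where $X$ is a fixed matrix and $y:=\delta D\zeta$ ranges over $\one^\perp$. By Lemma \ref{lem:firm}, $e$ is a $1$-Lipschitz function of $y$.

We first compute its derivative, following \cite{TT,Dossal}. Divide the values of $y$ into finitely many classes according to the sign vector of $\hw$ and the bounds attained by $\hr$. Fix a class. Let $\mL_1$ be the space of vectors $d$ supported on the support of $\hw$ with $\one^\top d=0$. Let $\mL_0:=\{d\in\mL_1:\hat\mu^\top d=0\}$. Put $\mL:=\mL_0$ if a bound is attained, and $\mL:=\mL_1$ otherwise.

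For $y,y'$ in the class, $\hw-\hw'\in\mL$. Stationarity along $\mL$ gives $e-e'\perp X\mL$. Hence $e-e'=(P-H)(y-y')$, where $H$ is the orthogonal projector onto $X\mL\subset\one^\perp$. The derivative of $e$ is therefore $P-H$ at almost every point of the class.

The matrix $R$ is injective on $\mL_1$. Otherwise we could move $\hw$ along a null direction until an entry vanishes. By optimality the $\ell^1$ norm would stay constant during this move, contradicting the minimality of $k$. Since $X=R$ on $\mL_0$ and $\dim\mL_0\ge k-2$, the rank of $H$ is $k-2$ or $k-1$. Thus
$$
\tr(P-H)\in\{T-k,\ T-k+1\},\qquad Q:=\tr\big(D^2(P-H)\big)\ge K^{-2}(T-k).
$$

Let $\bar e$ be the projection of $e$ onto the centered ball of radius $2K\sqrt T$. For $W\in\{D^{-1},D\}$, apply Lemma \ref{lem:stein} on $\sigma^\perp$ to $\Phi:=\Pi W\bar e$. Its right side is $O(T)$. On $\mB$, we have $\bar e=e$ in a neighborhood of $\zeta$, so
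$$
\dv\Phi=\delta\tr\big(\Pi W(P-H)D\Pi\big)=\delta\tr\big(W(P-H)D\big)+O(1).
$$
Also $\xi^\top We-\zeta^\top\Phi=O(\|\xi-\zeta\|\sqrt T)$ on $\mB$, and $\bbE\|\xi-\zeta\|^2=1$. Markov's inequality gives both assertions. \qed

\subsection{Proof of Proposition \ref{prop:check}}\label{app:check}

We use two facts about an $l\times j$ standard Gaussian matrix $G$. If $l\ge j\ge2$, then for all $t>0$ its least singular value satisfies
$$
\mathbb P\{s_{\min}(G)\le t\}\le\left(\frac{3t\sqrt l}{l-j+1}\right)^{l-j+1}
$$
\cite[Proposition A.3]{HMT}. For all $l,j$ and $t>0$, its operator norm exceeds $\sqrt l+\sqrt j+t$ with probability at most $\exp(-t^2/2)$ \cite[Theorem II.13]{DS}.

Let $l:=T-r-1$. Choose $U\in\bbR^{T\times l}$ with orthonormal columns orthogonal to $D^{-1}\one$ and to the columns of $D^{-1}M$. Then $U^\top Ew=U^\top D^{-1}PRw$, so $\|U^\top Ew\|\le K\|PRw\|$.

Put $j:=\min\{N,\lfloor(1-\varepsilon)T\rfloor\}$, so that $l-j\ge\varepsilon T/2$. For each set $S$ of $j$ assets, the matrix $U^\top E_S\Sigma_{SS}^{-1/2}$ is standard Gaussian. If $\alpha=\alpha(K,\varepsilon)>0$ is small enough, its least singular value is below $\alpha\sqrt T$ with probability at most
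$$
(6\alpha/\varepsilon)^{\varepsilon T/2}\le2^{-KT}\exp(-T/2).
$$
There are at most $2^{KT}$ such sets. So with probability at least $1-\exp(-T/2)$, every $w$ in the statement satisfies $\alpha\sqrt{T\,w^\top\Sigma w}\le K\|PRw\|$. With probability at least $1-\exp(-T/2)$, we also have
$$
\|(R-M)w\|\le K(\sqrt N+2\sqrt T)\sqrt{w^\top\Sigma w}\qquad\text{for all }w.
$$
These two inequalities prove the proposition. \qed

\begin{thebibliography}{99}
\bibitem{Mark} H. Markowitz, Portfolio selection, J. Finance 7 (1952) 77--91.
\bibitem{LHL} Y. Lin, Y. He, Z.-R. Lai, A Krasnoselskii-Mann proximity algorithm for Markowitz portfolios with adaptive expected return level, arXiv:2409.13608.
\bibitem{Brodie} J. Brodie, I. Daubechies, C. De Mol, D. Giannone, I. Loris, Sparse and stable Markowitz portfolios, Proc. Natl. Acad. Sci. USA 106 (2009) 12267--12272.
\bibitem{KS} R. Kan, D. R. Smith, The distribution of the sample minimum-variance frontier, Management Sci. 54 (2008) 1364--1380.
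\bibitem{EK} N. El Karoui, High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation, Ann. Statist. 38 (2010) 3487--3566.
\bibitem{Fon} X. Fonseca, Decision-aware evaluation of covariance estimators under heavy tails, with application to minimum-variance portfolios, arXiv:2606.27462.
\bibitem{Bobs} P. C. Bellec, Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$, arXiv:2204.06990.
\bibitem{BS} P. C. Bellec, Y. Shen, Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning, arXiv:2107.05143.
\bibitem{CMW} M. Celentano, A. Montanari, Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, arXiv:2007.13716.
\bibitem{Blasso} P. C. Bellec, The Lasso error is bounded iff its active set size is bounded away from $n$ in the proportional regime, arXiv:2501.02601.
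\bibitem{AZP} A. Atanasov, J. A. Zavatone-Veth, C. Pehlevan, Risk and cross validation in ridge regression with correlated samples, arXiv:2408.04607.
\bibitem{MH} B. Moniri, H. Hassani, Asymptotics of linear regression with linearly dependent data, arXiv:2412.03702.
\bibitem{Kak} N. C. Kakwani, The unbiasedness of Zellner's seemingly unrelated regression equations estimators, J. Amer. Statist. Assoc. 62 (1967) 141--142.
\bibitem{Golub} G. H. Golub, Some modified matrix eigenvalue problems, SIAM Rev. 15 (1973) 318--334.
\bibitem{TT} R. J. Tibshirani, J. Taylor, Degrees of freedom in lasso problems, Ann. Statist. 40 (2012) 1198--1232.
\bibitem{Dossal} C. Dossal, M. Kachour, J. M. Fadili, G. Peyr\'e, C. Chesneau, The degrees of freedom of the Lasso for general design matrix, arXiv:1111.1162.
\bibitem{BZ} P. C. Bellec, C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, Ann. Statist. 49 (2021) 1864--1903.
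\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217--288.
\bibitem{DS} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317--366.
\end{thebibliography}

\end{document}
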